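\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bn}{\boldsymbol{\nu}}

\begin{document}

\title{Schur properties of gamma convolutions under\\ monotone changes of density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known majorization inequalities for weighted sums of i.i.d.\ gamma random variables are extended to dependent, non-gamma variables. The upper-tail inequality holds for every exchangeable vector whose density is a coordinatewise nonincreasing multiple of an i.i.d.\ gamma density, of any shape. The lower-tail inequality holds for nondecreasing multiples. Our thresholds depend on the weights and are never worse than those of Roosta-Khorasani and Sz\'ekely. For shapes at most one, they give a lower-tail comparison whenever enough weights are nonzero. A similar transfer principle is proved for all log-concave reference densities.
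\end{abstract}

\noindent\textbf{Keywords}: majorization; Schur-convexity; gamma distribution; exchangeability; likelihood ratio order; Efron's theorem.

\smallskip\noindent\textbf{MSC 2020}: Primary 60E15; secondary 62E10

\section{Introduction and Main Result}

Whether more uniform weights make a weighted sum less likely to fall in its tails is a basic question in statistics, risk theory and randomized linear algebra. Proschan~\cite{Pr} answered it for i.i.d.\ variables with a symmetric log-concave density, and Chan, Park and Proschan~\cite{CPP} considered jointly distributed variables. For skewed variables the answer depends on where the tail is taken to begin, and most of what is known concerns independent gamma variables~\cite{BDHP,DP,Ba,RS,Yu17,Ha}. Other families have been treated under majorization of logarithms or powers of the weights~\cite{Yu11,PXH}. Here we show that the gamma inequalities need only a one-sided comparison with the gamma law, and we improve their thresholds.

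Let $n\ge2$, let $X=(X_1,\dots,X_n)$ be a random vector, and put
\[
P(\bl;x):=\Pr\Big(\sum_{i=1}^n\lambda_iX_i<x\Big).
\]
Throughout, $\lambda_1\ge\dots\ge\lambda_n\ge0$ and $s:=\sum_i\lambda_i>0$. We write $\bmu\prec\bl$ if $\sum_i\mu_i=s$ and, for each $k$, the $k$ largest entries of $\bmu$ have sum at most $\lambda_1+\dots+\lambda_k$; see~\cite{MO}. Let $K(\bl):=\{\bn:\bn\prec\bl\}$. A function is Schur-convex if it preserves $\prec$, and Schur-concave if it reverses it. The $Gamma(\alpha,\beta)$ density is $g_{\alpha,\beta}(x)=\beta^\alpha x^{\alpha-1}e^{-\beta x}/\Gamma(\alpha)$, $x>0$.

Suppose that the $X_i$ are i.i.d.\ $Gamma(\alpha,\beta)$ and $\bmu\prec\bl$. Roosta-Khorasani and Sz\'ekely~\cite[Theorem 1]{RS} showed that
\begin{equation}\label{RS}
\begin{aligned}
P(\bmu;x)&\ge P(\bl;x) &&\text{if } \beta x>(\alpha+\tfrac12)s,\\
P(\bmu;x)&\le P(\bl;x) &&\text{if } \beta x<\alpha s,\ n=2,\quad\text{or if } \beta x<(\alpha-1)s,\ n\ge3,\ \alpha>1 .
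\end{aligned}
\end{equation}
The first line is due to Bakirov~\cite{Ba} for $\alpha=\frac12$. Earlier, Bock et al.~\cite{BDHP} had treated $n=2$ and, for positive weights and $n\ge3$, had obtained the thresholds $(n\alpha+1)\lambda_1$ and $(n\alpha+1)\lambda_n$. More recently, Hallman~\cite[Conjecture 1]{Ha} conjectured the thresholds $\alpha s\pm\lambda_1$.

With $d:=\lambda_1+\lambda_2$, our thresholds are
\begin{align*}
U(\bl)&:=\min\Big\{\big(\alpha+\tfrac12\big)s-\frac{(s-d)^2}{2s},\ (n\alpha+1)\lambda_1\Big\},\\
L(\bl)&:=\sum_{i=1}^{n-2}\min\{\alpha,(i\alpha-1)_+\}\,\lambda_i+\min\{\alpha+1,(n-1)\alpha\}\,\lambda_{n-1}+(\alpha+1)\lambda_n .
\end{align*}
In particular, $L=\alpha s+\lambda_2$ for $n=2$, and $L=\alpha s-\lambda_1+\lambda_{n-1}+\lambda_n$ for $n\ge3$, $\alpha\ge1$. Monotonicity of a function of several variables is always meant coordinatewise, and \emph{symmetric} applied to such a function means invariant under permutations.

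\begin{theorem}\label{main}
Let $\alpha,\beta>0$, and let $X$ have the density
\[
h(x_1,\dots,x_n)\prod_{i=1}^ng_{\alpha,\beta}(x_i)
\]
on $(0,\infty)^n$, where $h\ge0$ is a symmetric Borel function. Let $\bmu\prec\bl$.
\begin{enumerate}
\item[(i)] If $h$ is nonincreasing, then $P(\bmu;x)\ge P(\bl;x)$ for all $x\ge U(\bl)/\beta$.
\item[(ii)] If $h$ is nondecreasing, then $P(\bmu;x)\le P(\bl;x)$ for all $x\le L(\bl)/\beta$.
\end{enumerate}
More precisely, in these ranges $P(\cdot\,;x)$ is Schur-concave, respectively Schur-convex, on $K(\bl)$.
\end{theorem}

The case $h\equiv1$ already contains and sharpens~\eqref{RS}, which is not used in the proof. Section~\ref{ex} gives examples. Section~\ref{disc} compares Theorem~\ref{main} with earlier results, extends the method to log-concave reference laws, and examines sharpness. All proofs are in the Appendix.

\section{Examples}\label{ex}

\subsection{Quadratic Forms and Trace Estimation}

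Let $A$ be a nonzero positive semi-definite matrix with eigenvalues $\bl$. Let $\mathbf w_1,\dots,\mathbf w_N\in\mathbb R^n$ be independent, with density proportional to $\rho(\|\mathbf w\|)e^{-\|\mathbf w\|^2/2}$, and consider
\[
T_N(A):=\frac1N\sum_{l=1}^N\mathbf w_l^{t}A\mathbf w_l .
\]
For $\rho\equiv1$ this is the Gaussian trace estimator. If $\rho$ is the indicator of $[0,R]$, Gaussian vectors of norm above $R$ are discarded and redrawn.

By rotation invariance, $T_N(A)$ is distributed as $\sum_i\lambda_iX_i$ with $X_i=N^{-1}\sum_lw_{li}^2$. In the Gaussian case the $X_i$ are i.i.d.\ $Gamma(N/2,N/2)$, and $w_{li}=\sqrt{NX_i}\,\omega_{li}$, where the columns of $\omega$ are uniform unit vectors, independent of each other and of $X$. Hence, in general,
\[
h(x)\ \propto\ \E\prod_{l=1}^N\rho\Big(\big(N\textstyle\sum_ix_i\omega_{li}^2\big)^{1/2}\Big).
\]
This function is symmetric, and it is nonincreasing if $\rho$ is. For every such $\rho$, therefore, replacing the spectrum by one that it majorizes cannot increase $\Pr(T_N(A)\ge x)$ when $x\ge(1+1/N)\operatorname{tr}A$, although the $X_i$ may be dependent.

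If $\rho$ is nondecreasing, $N=1$ and $n\ge4$, the lower tails are ordered for
\[
x\le\lambda_3+\dots+\lambda_{n-2}+3\lambda_{n-1}+3\lambda_n .
\]
This includes sums of $\chi^2_1$ variables, for which~\eqref{RS} gives no lower-tail comparison.

\subsection{Averages of Skewed Random Variables}

Let the $X_i$ be i.i.d.\ with a positive, continuously differentiable density $f$ on $(0,\infty)$. The hypothesis of part (i) then reads
\[
xf'(x)/f(x)\le\alpha-1-\beta x\qquad\text{for all }x>0,
\]
and that of part (ii) is the reverse inequality. So any line of this form lying above or below the graph of $xf'/f$ gives a comparison.

For the lognormal law with $\log X_i\sim\mathcal N(0,\tau^2)$, the function $xf'/f=-1-\tau^{-2}\log x$ is convex. Its tangent at the mode $e^{-\tau^2}$ has $\alpha=1+\tau^{-2}$ and $\beta=\tau^{-2}e^{\tau^2}$. Thus $\bmu\prec\bl$ implies
\[
P(\bmu;x)\le P(\bl;x),\qquad x\le e^{-\tau^2}\big(s+\tau^2(s-\lambda_1)\big).
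\]
For $f(x)=kx^{k-1}e^{-x^k}$ with $k\ge1$, the function $xf'/f=k-1-kx^k$ is concave. Its tangent at $u=(1+1/(2k))^{1/k}$ gives $P(\bmu;x)\ge P(\bl;x)$ for $x\ge us$, for every $n$. Weibull variables were also considered in~\cite{BDHP}.

\section{Discussions and Further Extensions}\label{disc}

Theorem~\ref{main} relates to earlier work as follows.
\begin{itemize}
\item The results quoted above from~\cite{BDHP,Ba,RS} concern $h\equiv1$. The constants in~\eqref{RS} now hold for all symmetric $h$ that are monotone in the appropriate direction. No smoothness or log-concavity of $h$ is needed.
\item We have $U\le(\alpha+\frac12)s$, strictly if $\lambda_3>0$. The threshold $L$ is at least the lower threshold in~\eqref{RS}, and strictly larger if $\lambda_2>0$. Also $U\le(n\alpha+1)\lambda_1$ and $L\ge(n\alpha+1)\lambda_n$, so the bounds of~\cite{BDHP} are included.
\item The lower-tail case $\alpha\le1$, $n\ge3$, is not covered by~\eqref{RS}. Here $L>0$ as soon as more than $1/\alpha$ weights are nonzero, or $\lambda_{n-1}>0$.
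\item We have $\alpha s-\lambda_1\le L$ and $U\le\alpha s+\lambda_1+\lambda_2$. The first inequality gives Hallman's lower threshold. His upper threshold is too small, by Proposition~\ref{sharp}(c) below.
\item Some condition on the law is necessary. For i.i.d.\ positive stable variables of index $\frac12$, the sum $\sum\lambda_iX_i$ is distributed as $(\sum\sqrt{\lambda_i})^2X_1$. The inequality in (i) then fails at every $x>0$, unless $\bmu$ is a permutation of $\bl$.
\end{itemize}

Behind Theorem~\ref{main} is a principle that does not depend on the formulas for $U$ and $L$. Write $P_g$ for $P$ when the variables are i.i.d.\ with density $g$.

\begin{theorem}\label{transfer}
Let $g$ be a log-concave density on $\mathbb R$. Let $X$ have density $h(x)\prod_ig(x_i)$, where $h\ge0$ is a symmetric Borel function. Fix $\bl$ and $x_0\in\mathbb R$.
\begin{enumerate}
\item[(i)] If $h$ is nonincreasing and $P_g(\cdot\,;x)$ is Schur-concave on $K(\bl)$ for all $x>x_0$, then so is $P(\cdot\,;x)$.
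\item[(ii)] If $h$ is nondecreasing and $P_g(\cdot\,;x)$ is Schur-convex on $K(\bl)$ for all $x<x_0$, then so is $P(\cdot\,;x)$.
\end{enumerate}
Part (i) also holds for $g=g_{\alpha,\beta}$ with $0<\alpha<1$.
\end{theorem}

If $g$ is log-concave and $g(c+t)=g(c-t)$, Proschan's theorem~\cite{Pr} says that both hypotheses on $P_g$ hold with $x_0=cs$. Theorem~\ref{transfer} thus extends each half of his theorem to a class of skewed, dependent variables.

The constant $(\alpha-1)/\beta$ in~\eqref{RS} is the mode of the gamma law. The mode turns out to be the optimal constant for many other laws.

\begin{corollary}\label{mode}
Let the $X_i$ be i.i.d.\ with a positive $C^2$ density $f$ on $(0,\infty)$. Suppose that $xf'(x)/f(x)$ is convex and that $f'(M)=0>f''(M)$ for some $M>0$. If $\bmu\prec\bl$, then $P(\bmu;x)\le P(\bl;x)$ for all $x\le Ms$. If $n\ge3$ and the variance is finite, $M$ cannot be replaced by a larger constant.
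\end{corollary}

The assumptions on $f$ hold for all lognormal, inverse Gaussian and inverse gamma densities. The next result concerns the sharpness of $U$ and $L$.

\begin{proposition}\label{sharp}
Let $h\equiv1$ and $\beta=1$. For $\bl$ with entries not all equal, let $U^*$ be the least $x_0$ such that $P(\cdot\,;x)$ is Schur-concave on $K(\bl)$ for all $x>x_0$. Let $L^*$ be the largest $x_0$ such that it is Schur-convex there for all $x<x_0$.
\begin{enumerate}
\item[(a)] If $\lambda_i=0$ for all $i\ge3$, then $U^*=U$.
\item[(b)] Suppose that $\alpha\ge1$ or that $1/\alpha$ is an integer. If a fixed $\bl$ is padded with zeros, then $L^*-L\to0$ as $n\to\infty$.
\item[(c)] If $\bl=(1,1,\varepsilon,\dots,\varepsilon)$ with $0<\varepsilon<1$ fixed, then $U^*\ge\alpha s+2-\varepsilon-o(1)$ as $n\to\infty$.
\end{enumerate}
\end{proposition}

We do not determine $U^*$ and $L^*$ for every $\bl$, and we leave open whether Theorem~\ref{transfer}(ii) holds for gamma densities with $\alpha<1$. In the i.i.d.\ gamma case, Yu~\cite{Yu17} proved that the two distribution functions cross exactly once when $\alpha\ge1$, and may cross several times when $\alpha<1$. In either case, Theorem~\ref{main} shows that their difference can change sign only in $[L/\beta,U/\beta]$.

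\appendix
\section{Proof}

Let $G=(G_1,\dots,G_n)$ have i.i.d.\ coordinates with density $g$ and finite variance $\sigma^2$, and put $P_h(\bn;x):=\E[h(G);\,\bn\cdot G<x]$. We prove the inequalities for $P_h$ without requiring $\E h(G)=1$. Replacing $h$ by $\min(h,N)$ and letting $N\to\infty$, we may assume that $h$ is bounded. We also assume that the entries of $\bl$ are not all equal, since otherwise $K(\bl)$ is a single point.

Let $\Theta$ be uniform on $(0,1)$ and independent of $G$. For $j\ne k$ set
\[
A_j:=\Theta G_j+(1-\Theta)G_k,\qquad A_k:=(1-\Theta)G_j+\Theta G_k,\qquad A_i:=G_i\quad(i\ne j,k),
\]
and $W_{jk}(\bn):=\sum_i\nu_iA_i$. These variables are always considered under the probability measure obtained by reweighting with $(G_j-G_k)^2/(2\sigma^2)$. Its expectation is denoted by $\E_{jk}$. Define the measure
\[
F_{jk}(\bn)(dw):=\E_{jk}[h(G);\,W_{jk}(\bn)\in dw].
\]
A measure $F$ \emph{decreases} on an open interval $I$ if $\int\chi'\,dF\ge0$ for all $0\le\chi\in C_c^\infty(I)$. It \emph{increases} on $I$ if the reverse inequality holds. When $F$ has a density, this means that a version of the density is nonincreasing, respectively nondecreasing, on $I$. Both properties are preserved by mixtures and weak limits.

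For i.i.d.\ gamma variables, the first two lemmas reduce to the differentiation formula used in~\cite{SB,RS,Yu17}. Pairing points that differ by an exchange of two coordinates is an idea that goes back to~\cite{Pr}.

\begin{lemma}\label{crit}
The function $P_h(\cdot\,;x)$ is Schur-concave (Schur-convex) on $K(\bl)$ for every $x\in I$ if and only if $F_{jk}(\bn)$ decreases (increases) on $I$ for all $\bn\in K(\bl)$ and $j\ne k$. It suffices to check those $\bn$ with distinct positive entries.
\end{lemma}
\begin{proof}
For $0\le\chi\in C_c^\infty(I)$ let
\[
\Phi(\bn):=\int\chi(x)\big(\E h(G)-P_h(\bn;x)\big)dx=\E\Big[h(G)\int_{-\infty}^{\bn\cdot G}\chi\Big].
\]
Since $P_h$ is continuous in $x$, it is Schur-concave for all $x\in I$ exactly when every such $\Phi$ is Schur-convex. Let $\bn'$ be $\bn$ with entries $j,k$ exchanged. By the symmetry of $h$,
\begin{align*}
(\partial_j-\partial_k)\Phi(\bn)&=\tfrac12\E\big[h(G)(G_j-G_k)\big(\chi(\bn\cdot G)-\chi(\bn'\cdot G)\big)\big]\\
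&=\sigma^2(\nu_j-\nu_k)\,\E_{jk}\big[h(G)\chi'(W_{jk}(\bn))\big].
\end{align*}
The second equality holds because $W_{jk}(\bn)=\Theta\,\bn\cdot G+(1-\Theta)\,\bn'\cdot G$. Now apply the Schur--Ostrowski criterion~\cite[3.A.4]{MO}, namely $(\nu_j-\nu_k)(\partial_j-\partial_k)\Phi\ge0$. The last expectation is continuous in $\bn$, and the relative interior points of $K(\bl)$ with distinct entries are positive and dense in $K(\bl)$. The Schur-convex case is identical.
\end{proof}

The distributional statement in the next lemma is the classical relation between the diagonal entries and the eigenvalues of a $2\times2$ complex Wishart matrix.

\begin{lemma}\label{wishart}
Let $g=g_{\alpha,1}$ and $B:=G_jG_k/(A_jA_k)$. Under $\E_{jk}$, the variables $A_1,\dots,A_n,B$ are independent, and $A_i\sim Gamma(a_i,1)$ with $a_j=a_k=\alpha+1$ and $a_i=\alpha$ otherwise. Moreover $h(G)=H_B(A)$, where $H_b$ is, for each $b$, monotone in the same direction as $h$.
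\end{lemma}
\begin{proof}
Let $x>y$ be the ordered values of $G_j,G_k$. Given these, $a=A_j$ is uniform on $(y,x)$. So $(x,y,a)$ has density proportional to $(x-y)(xy)^{\alpha-1}e^{-x-y}$ on $\{0<y<a<x\}$. The map $(x,y)\mapsto(x+y,xy)$ has Jacobian $x-y$. With $a'=x+y-a$, the condition $y<a<x$ becomes $xy<aa'$. Substituting $xy=baa'$ gives a density proportional to
\[
a^\alpha e^{-a}\cdot a'^{\,\alpha}e^{-a'}\cdot b^{\alpha-1},\qquad a,a'>0,\quad 0<b<1 .
\]
This proves the first claim. Next, $x$ and $y$ equal $\frac12(a+a'\pm\sqrt\Delta)$, where $\Delta=(a+a')^2-4baa'$. Their derivatives in $a$ are $\frac12\big(1\pm(a+a'-2ba')/\sqrt\Delta\big)$. Both are nonnegative, since
\[
\Delta-(a+a'-2ba')^2=4b(1-b)a'^2\ge0 .
\]
The same holds for $a'$, and $h$ is symmetric.
\end{proof}

Efron's theorem~\cite{Ef} states that if $Z_1,\dots,Z_m$ are independent with log-concave densities and $H$ is bounded and nondecreasing, then $\E[H(Z)\mid\sum Z_i=w]$ is nondecreasing in $w$. Gamma densities of shape below one are not log-concave, so we need a substitute. By a \emph{gamma sum} we mean $S=\sum_i\theta_i\Gamma_i$ with scales $\theta_i>0$ and independent $\Gamma_i\sim Gamma(a_i,1)$. The letter $\psi$ denotes an independent standard exponential variable.

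\begin{lemma}\label{efron}
Let $Z_0=\theta_0\psi$, and let $Z_1,\dots,Z_m$ be independent gamma variables with arbitrary shapes and with scales at most $\theta_0$. Then $S=Z_0+\dots+Z_m$ has a log-concave density. Moreover, $\E[H(Z_0,\dots,Z_m)\mid S=w]$ is nondecreasing in $w>0$ for every bounded nondecreasing $H$.
\end{lemma}
\begin{proof}
Splitting the $Z_i$ into independent pieces, we may assume that all shapes are at most one. We use induction on $m$, the case $m=0$ being clear. Let $Z_m$ have shape $a\le1$ and scale $\theta$, and let $f_0$ be the density of $S'=S-Z_m$. The function $e^{y/\theta_0}f_0(y)$ is nondecreasing, since this holds for the density of $Z_0$ and is preserved by convolution. Hence so is $k(y):=e^{y/\theta}f_0(y)$. For $w>b>0$,
\[
\Pr(S'\le b\mid S=w)=\frac{\int_0^bk(y)(w-y)^{a-1}dy}{\int_0^wk(w-y)\,y^{a-1}dy}.
\]
The numerator is nonincreasing in $w$ and the denominator is nondecreasing. So $S'$ increases stochastically with $w$. So does $Z_m$, because its conditional density is proportional to $z^{a-1}e^{-z/\theta}f_0(w-z)$ and $f_0$ is log-concave.

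If $q_w(u)$ is the conditional $u$-quantile of $S'$, then $w-q_w(u)$ is the conditional $(1-u)$-quantile of $Z_m$. Both are nondecreasing in $w$. Hence $\E[\hat H(S',Z_m)\mid S=w]$ is nondecreasing for every bounded nondecreasing $\hat H$. By the induction hypothesis we may take $\hat H(y,z)=\E[H(Z_0,\dots,Z_{m-1},z)\mid S'=y]$, which proves the second claim.

Finally, let $f$ be the density of $S$. For $\delta>0$,
\[
\frac{f(w-\delta)}{f(w)}=\E\Big[\frac{f_0(S'-\delta)}{f_0(S')}\,\Big|\,S=w\Big].
\]
The ratio inside is nondecreasing in $S'$, so the left side is nondecreasing in $w$. Therefore $f$ is log-concave.
\end{proof}

For a gamma sum let $N_S(t):=\sum_{i:\theta_i>t}a_i$, so that $\E S=\int_0^\infty N_S$. Part (b) below rests on a standard integral equation for self-decomposable densities; see~\cite{SY}.

\begin{lemma}\label{tools}
Let $S$ and $S'$ be gamma sums with densities $f_S$ and $f_{S'}$.
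\begin{enumerate}
\item[(a)] If $N_S\le N_{S'}$ and $f_S$ is log-concave, then $f_{S'}/f_S$ is nondecreasing on $(0,\infty)$.
\item[(b)] Suppose that $S$ has total shape $\sum a_i>2$, and let $M$ maximize $f_S$. Put $u(\theta):=f_{S+\theta\psi}(M)/f_S(M)$ and $w_i:=a_i(1-u(\theta_i))$. Then
\[
0\le w_i\le a_i,\qquad\sum_iw_i=1,\qquad M=\E S-\sum_iw_i\theta_i .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have
\[
-\log\E e^{-zS}=\int_0^\infty\frac{z\,N_S(t)}{1+tz}\,dt,\qquad\frac z{1+tz}=\int_0^\infty(1-e^{-zy})\,t^{-2}e^{-y/t}dy .
\]
Thus $S'$ is distributed as $S+V$, where $V\ge0$ is infinitely divisible and independent of $S$. By log-concavity, $f_{S'}(w)/f_S(w)=\E f_S(w-V)/f_S(w)$ is nondecreasing.

(b) By Fourier inversion, $f=f_S$ is $C^1$ on $\mathbb R$. Write $f_i=f_{S+\theta_i\psi}$. Laplace transforms give
\[
xf(x)=\sum_ia_i\theta_if_i(x),\qquad\theta_if_i'=f-f_i .
\]
Differentiating the first identity yields $f+xf'=\sum_ia_i(f-f_i)$. Evaluate this and the first identity at $M$, where $f'(M)=0$ and $0\le f_i(M)\le f(M)$.
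\end{proof}

\begin{lemma}\label{upper}
Let $g=g_{\alpha,1}$ and $\nu_1\ge\dots\ge\nu_n>0$. The density of $W_{12}(\bn)$ is nonincreasing on $(U(\bn),\infty)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{wishart}, $S=W_{12}(\bn)$ is a gamma sum with $a_1=a_2=\alpha+1$ and total shape $n\alpha+2$. Splitting an exponential variable off $A_1$, Lemma~\ref{efron} shows that $f_S$ is log-concave. It therefore suffices to prove $M\le U(\bn)$, in the notation of Lemma~\ref{tools}(b). First,
\[
M=\sum_i(a_i-w_i)\nu_i\le(n\alpha+1)\nu_1 .
\]
For the other bound, let $s=\sum\nu_i$ and $d=\nu_1+\nu_2$. The densities $f_{S+\theta\psi}$ are log-concave. By Lemma~\ref{tools}(a), the quantity
\[
\frac{1-u(\theta)}{\theta\,u(\theta)}=(\log f_{S+\theta\psi})'(M)
\]
is thus nondecreasing in $\theta$. For $l\in\{1,2\}$ we have $(\alpha+1)u(\nu_l)=\alpha+1-w_l\ge\alpha$. So, for $i\ge3$,
\[
\frac{w_i}{\nu_i}\le\alpha\,\frac{1-u(\nu_i)}{\nu_iu(\nu_i)}\le\alpha\,\frac{1-u(\nu_l)}{\nu_lu(\nu_l)}\le\frac{w_l}{\nu_l}.
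\]
It follows that $w_i\le\nu_i(w_1+w_2)/d$ for $i\ge3$. Since $\sum w_i=1$, this gives $w_1+w_2\ge d/s$.

Also $u(\theta)=\E f_S(M-\theta\psi)/f_S(M)$ is nonincreasing in $\theta$, so $w_1\ge w_2$. Hence $\nu_1w_1+\nu_2w_2\ge d(w_1+w_2)/2\ge d^2/(2s)$. As $\E S=\alpha s+d$, we obtain
\[
M\le\alpha s+d-\frac{d^2}{2s}=\big(\alpha+\tfrac12\big)s-\frac{(s-d)^2}{2s}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

By scaling, take $\beta=1$. Fix $\bn\in K(\bl)$ with positive entries, relabelled in decreasing order, and fix $j\ne k$. Then $U(\bn)\le U(\bl)$, because $U$ is nondecreasing in the largest entry and in $d\le s$. The coefficients defining $L$ are nondecreasing in $i$, so summation by parts gives $L(\bn)\ge L(\bl)$. By Lemma~\ref{crit}, it remains to show that $F_{jk}(\bn)$ decreases on $(U(\bn),\infty)$ in case (i), and increases on $(-\infty,L(\bn))$ in case (ii). The endpoints then follow by continuity in $x$.

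\emph{Step 1: extracting an exponential variable.} With $a_i$ as in Lemma~\ref{wishart}, let
\[
b_i:=\min\{a_i,(1-a_1-\dots-a_{i-1})_+\},\qquad\text{so that}\quad\sum_ib_i=1 .
\]
Write $A_i=A_i'+A_i''$ with independent gamma summands of shapes $b_i$ and $a_i-b_i$, where shape zero denotes the constant $0$. Then $\psi:=\sum_iA_i'$ is standard exponential and independent of $D:=(A_i'/\psi)_i$. We have
\[
W_{jk}(\bn)=\theta\psi+R,\qquad\theta:=\sum_i\nu_iD_i,\qquad R:=\sum_i\nu_iA_i''.
\]
If $b_i>0$ and $a_l>b_l$, then $i\le l$. Hence $\theta$ is at least every scale occurring in $R$. Also $\theta\le\nu_1$.

Condition on $(B,D)$. Then $A_i=D_i\psi+A_i''$ is a nondecreasing function of the independent summands of $S:=\theta\psi+R$. By Lemmas~\ref{wishart} and~\ref{efron}, $F_{jk}(\bn)$ is therefore a mixture, over $(B,D)$, of measures with densities
\begin{equation}\label{mf}
m(w)f_S(w),\qquad w>0.
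\end{equation}
Here $f_S$ is log-concave, and $m\ge0$ is monotone in the same direction as $h$. Put
\[
N_{jk}(t):=\alpha\,\#\{i:\nu_i>t\}+\mathbf 1_{\{\nu_j>t\}}+\mathbf 1_{\{\nu_k>t\}} .
\]
Then $N_{n-1,n}\le N_{jk}\le N_{12}$. Since $R$ is obtained by removing one unit of shape from the largest scales, $N_R=(N_{jk}-1)_+$.

\emph{Step 2: the upper tail.} For $t\ge\nu_1$ we have $N_S(t)=0$. For $t<\nu_1$ we have $N_{12}(t)>1$, and so
\[
N_S(t)\le1+(N_{jk}(t)-1)_+\le N_{12}(t).
\]
By Lemma~\ref{tools}(a), the ratio of $f_S$ to the density of $W_{12}(\bn)$ is nonincreasing on $(0,\infty)$. If $h$ is nonincreasing, so is $m$, and~\eqref{mf} gives
\begin{equation}\label{key}
\text{$F_{jk}(\bn)$ decreases on any $(x_0,\infty)$ on which the law of $W_{12}(\bn)$ decreases.}
\end{equation}
By Lemma~\ref{upper} we may take $x_0=U(\bn)$. This proves (i).

\emph{Step 3: the lower tail.} The gamma sum $S$ has total shape $n\alpha+2$ and largest scale $\theta$. By Lemma~\ref{tools}(b), its mode is at least
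\[
\E S-\theta=\E R=\int_0^\infty(N_{jk}-1)_+\,dt\ge\int_0^\infty(N_{n-1,n}-1)_+\,dt=L(\bn).
\]
For the last equality, let $\kappa_i$ be the $i$th partial sum of $(\alpha,\dots,\alpha,\alpha+1,\alpha+1)$, with $\kappa_0=0$. The integral equals $\sum_i\nu_i[(\kappa_i-1)_+-(\kappa_{i-1}-1)_+]$, which is $L(\bn)$. Thus $f_S$ is nondecreasing on $(-\infty,L(\bn))$. If $h$ is nondecreasing, so is $m$, and hence so is~\eqref{mf} on this interval. This proves (ii). \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{transfer}}

For a gamma density of any shape, Lemma~\ref{crit} with $h\equiv1$ shows that, under the hypothesis of (i), the law of $W_{12}(\bn)$ decreases on $(x_0,\infty)$ for every $\bn\in K(\bl)$. The conclusion follows from~\eqref{key} and Lemma~\ref{crit}. For log-concave $g$, the following lemma replaces Lemma~\ref{wishart}.

\begin{lemma}\label{block}
Let $g$ be a log-concave density, $0<v<u$ and $u+v=1$. Let $(\xi,\eta,T)$ have density proportional to
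\[
(x-y)_+\,g(x)g(y)\,\mathbf 1\{vx+uy<t<ux+vy\}.
\]
Then $T$ has a log-concave density $f$, and $\E[H(\xi,\eta)\mid T=t]$ is nondecreasing on $\{f>0\}$ for every bounded nondecreasing $H$.
\end{lemma}
\begin{proof}
Marginals of log-concave densities are log-concave~\cite{Pk}, which gives the first claim. Let $\pi_t$ be the conditional law of $(\xi,\eta)$. We show that $\pi_t(D)$ is nonincreasing for each Borel lower set $D\subset\mathbb R^2$.

\emph{Quadrants.} For smooth positive log-concave $\varphi_l$ with Gaussian decay, let
\[
Z(r_1,\dots,r_4):=\int\prod_{l=1}^4\varphi_l(y-r_l)\,dy .
\]
For $l\ne l'$, the derivative $C_{ll'}:=\partial_l\partial_{l'}\log Z$ is a covariance of two nondecreasing functions of $y$, so it is nonnegative. The rows of the Hessian of $\log Z$ sum to zero, by translation invariance. Hence, for $r_l=p_lx+q_lt$,
\[
\partial_x\partial_t\log Z=-\sum_{l<l'}C_{ll'}(p_l-p_{l'})(q_l-q_{l'}).
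\]
Take $(p_l,q_l)=(1,0),\ (0,0),\ (-v/u,1/u),\ (-u/v,1/v)$. Each product $(p_l-p_{l'})(q_l-q_{l'})$ is then nonpositive, so $Z$ is totally positive of order two (TP$_2$) in $(x,t)$. This conclusion extends to arbitrary log-concave $\varphi_l$: restrict them to compact intervals, convolve with Gaussian densities, and pass to the limit.

The factors $(x-y)_+$, $g(y)$ and the two inequalities for $t$ have exactly this form. So the joint density of $(\xi,T)$ is TP$_2$, and $\xi$ increases stochastically with $t$. The substitution $(x,y,t)\mapsto(-y,-x,-t)$ gives the same for $\eta$. Both conclusions persist if $g(x)$ and $g(y)$ are multiplied by indicators of intervals. Therefore
\[
\pi_t(\xi\le a,\ \eta\le b)=\pi_t(\xi\le a)\,\pi_t(\eta\le b\mid\xi\le a)
\]
is nonincreasing in $t$. Likewise, upper quadrants have nondecreasing probability.

\emph{General lower sets.} The function $t\mapsto f(t)\pi_t(D)$ is absolutely continuous. Its derivative is $\gamma_t^+(D)-\gamma_t^-(D)$ almost everywhere, where the atomless measures $\gamma_t^+$ and $\gamma_t^-$ are the disintegrations of a fixed multiple of $(x-y)_+g(x)g(y)\,dx\,dy$ on the lines
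\[
\ell^+=\{vx+uy=t\},\qquad\ell^-=\{ux+vy=t\}.
\]
Thus the derivative of $\pi_t(D)$ is $\zeta_t(D)/f(t)$, where
\[
\zeta_t:=\gamma_t^+-\gamma_t^--f'(t)\pi_t .
\]
This signed measure has total mass zero and does not charge horizontal or vertical lines. For almost every $t$, it is nonpositive on all lower quadrants and nonnegative on all upper quadrants. This follows from the first part for rational corners, and then for all corners, finite or infinite, by continuity. Fix such a $t$.

Suppose that $f'(t)\le0$. Then $\gamma_t^+-f'(t)\pi_t$ is a positive measure carried by the open half-plane above $\ell^-$. Let $J_1,J_2,\dots$ be the nondegenerate components of $D\cap\ell^-$, and let $Q_i$ be the smallest closed lower quadrant containing $J_i$. Then $Q_i\cap\ell^-$ is the closure of $J_i$. If $z\in D$ lies above $\ell^-$, the points of $\ell^-$ coordinatewise below $z$ form a nondegenerate segment contained in some $J_i$, and so $z\in Q_i$. Consequently
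\[
\zeta_t(D)\le\sum_i\zeta_t(Q_i)\le0 .
\]
If $f'(t)\ge0$, then $\gamma_t^-+f'(t)\pi_t$ is a positive measure carried by the open half-plane below $\ell^+$. The same argument, with $-\zeta_t$, the upper set $D^c$ and upper quadrants, gives $\zeta_t(D^c)\ge0$. Again $\zeta_t(D)\le0$, and integration in $t$ completes the proof.
\end{proof}

Now fix $\bn\in K(\bl)$ with $\nu_j>\nu_k$ and all entries positive. Put
\[
\xi=\max(G_j,G_k),\quad\eta=\min(G_j,G_k),\quad T=\frac{\nu_jA_j+\nu_kA_k}{\nu_j+\nu_k},\quad u=\frac{\nu_j}{\nu_j+\nu_k}.
\]
Under $\E_{jk}$, the triple $(\xi,\eta,T)$ has the law in Lemma~\ref{block} and is independent of the remaining $G_i$. So the conditional expectation of $h(G)$, given $T$ and these $G_i$, is monotone in the same direction as $h$. These $n-1$ variables are independent and log-concave, and $W_{jk}(\bn)$ is a positive linear combination of them. By Efron's theorem, $m(w):=\E_{jk}[h(G)\mid W_{jk}(\bn)=w]$ is monotone in that direction too.

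The density of $F_{jk}(\bn)$ is $m$ times the density of $W_{jk}(\bn)$. By Lemma~\ref{crit} with $h\equiv1$, the latter is nonincreasing on $(x_0,\infty)$ in case (i), and nondecreasing on $(-\infty,x_0)$ in case (ii). The product has the same property, and Lemma~\ref{crit} concludes the proof. \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{mode}}

Put $\beta=-Mf''(M)/f(M)>0$ and $\alpha=1+\beta M$. The tangent to $xf'/f$ at $M$ is $\alpha-1-\beta x$. By convexity, $f/g_{\alpha,\beta}$ is nondecreasing. Theorem~\ref{main}(ii) applies, and $L(\bl)/\beta\ge(\alpha-1)s/\beta=Ms$.

Suppose that the conclusion holds with a constant $c$ in place of $M$, for some $n\ge3$. Apply Lemma~\ref{crit} with $g=f$, $h\equiv1$ and $\bn=\bl=(1,0,\dots,0)$. Since $W_{23}(\bn)$ has density $f$, this density is nondecreasing on $(0,c)$. As $f'(M)=0>f''(M)$, we get $c\le M$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{sharp}}

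Theorem~\ref{main} gives $U^*\le U$ and $L^*\ge L$. For the opposite bounds we use Lemmas~\ref{crit} and~\ref{wishart}.

(a) Take $\bn=(s/2,s/2,0,\dots,0)$. Then $W_{12}(\bn)\sim Gamma(2\alpha+2,2/s)$, whose mode is $(\alpha+\frac12)s\ge U$.

(b) Let $r=1$ if $\alpha\ge1$, and $r=1/\alpha$ otherwise. For large $n$, $L$ does not depend on $n$. Obtain $\bn$ from $\bl$ by averaging the last $n-r$ entries. As $n\to\infty$, $W_{n-1,n}(\bn)$ converges in law to
\[
\sum_{i\le r}\lambda_iG_i+\alpha\sum_{i>r}\lambda_i .
\]
The density of this limit is strictly decreasing on $(L,\infty)$. For $\alpha\ge1$ it is a shifted gamma density with mode $\alpha s-\lambda_1=L$. For $\alpha=1/r$, the first sum is a scale mixture of exponential variables, as in Step 1, and the second term equals $L$. The property of increasing on an interval passes to weak limits, so $\limsup L^*\le L$.

(c) Apply Lemma~\ref{tools}(b) to $S=W_{12}(\bl)$. By the local limit theorem, the standardized density of $S$ converges uniformly to the normal density, while the variance of $S$ tends to infinity. Hence $u(1)=\E f_S(M-\psi)/f_S(M)\to1$, and so $w_1,w_2\to0$. Every maximizer of $f_S$ therefore satisfies
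\[
M=\alpha s+2-(w_1+w_2)-\varepsilon(1-w_1-w_2)=\alpha s+2-\varepsilon+o(1).
\]
Since $f_S$ is nonincreasing on $(U^*,\infty)$, some maximizer is at most $U^*$. \hfill$\blacksquare$

\end{document}
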